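# How Much Faster Is Sharing Weights and Then Unsharing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. (2021) train a stack of repeated modules with tied weights for a tenth of the run and then untie them. We determine what this gains for one-pass SGD, in every smooth bounded stack whose layers read independent Gaussian tokens through one trainable direction each. Let $d$ be the dimension, $\gamma$ the correlation between the optimal weights of different layers, and $k_0\le k_1$ the information and leap exponents of the stack. Up to logarithmic factors, sharing reduces the number of steps from $d^{\max(1,k_1-1)}$ to $d^{\max(1,k_0-1)}+d\gamma^{-2(k_1-2)_+}$, and no other sharing schedule, step size or loss does better. For growing depth, we give attention stacks that the method learns in polynomial time, while permanent sharing fails and unshared training from the same initialization takes exponential time.

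## 1 Introduction

Large language models are built by repeating one module. BERT gives each copy its own weights (Devlin et al., 2019), and ALBERT ties all the copies (Lan et al., 2020). Yang et al. (2021) found that a mixture beats both: share the weights for about 10% of training, then release them. In their explanation, the optimal weights consist of a common *stem* and layer-specific *branches*, and the first phase finds the stem. They left open when the method helps.

Existing theory does not answer this. Their faster rate for deep linear networks is a comparison between two initializations. From the identity and with a positive definite target, all layers have equal gradients, so shared and unshared training follow the same path. Earlier computational separations (Shalev-Shwartz et al., 2017) assume an exactly tied target, which leaves no reason to unshare.

In this paper, we answer the question for a general class of nonlinear stacks of depth $L$. Our main result (Theorem 2) gives matching upper and lower bounds on the number of SGD steps at fixed depth:
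$$
\text{without sharing: }\ \widetilde\Theta\big(d^{\max(1,k_1-1)}\big),\qquad
\text{with sharing: }\ \widetilde\Theta\big(d^{\max(1,k_0-1)}+d\gamma^{-2(k_1-2)_+}\big).
$$
Here $k_0$ measures the easiest way to begin learning, and $k_1$ the hardest stage on the way to learning every layer. Sharing therefore saves a power of $d$ exactly when $k_1>\max(k_0,2)$ and $\gamma$ exceeds the chance level $d^{-1/2}$ by a power of $d$. The optimal layers may be nearly orthogonal. Untying once, at 10% of training, attains the best rate among all schedules.

When the depth grows, the gain becomes exponential. Theorem 1 separates the method from both of its extreme cases on a multi-hop attention task, with a lower bound that covers Adam and every other layerwise optimizer. Theorem 3 gives an exponential separation on a task with no easy examples, by a second mechanism.

Section 2 defines the model and the algorithm. Section 3 states the results, Section 4 discusses related work, and Section 5 concludes. All proofs are in Appendix A.

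## 2 Sharing and Unsharing in a Nonlinear Stack

**The Model.** An input consists of a query $a$ from a finite set and token matrices $X_1,\dots,X_L\in\mathbb R^{n\times d}$. The entries of the matrices are standard Gaussians, independent of each other and of $a$. Layer $l$ has a unit weight vector $w_l\in\mathbb R^d$. It computes $u_l=X_lw_l$ and updates a hidden state by a fixed module, $h_l=\mathcal M(h_{l-1},u_l)$. The output therefore has the form
$$f_w=g(u_1,\dots,u_L;a).$$
We assume only that $g$ is continuously differentiable, $|g|\le 1/2$, and $\|\nabla_lg\|\le B$ for some $B\ge1$.

The label $y\in\{\pm1\}$ has conditional mean $f_{w^*}$, where $w_1^*,\dots,w_L^*$ are unknown unit vectors. Write
$$z_l=X_lw_l^*,\qquad m_l=\langle w_l,w_l^*\rangle,\qquad G_{ij}=\langle w_i^*,w_j^*\rangle,\qquad \mathcal R(w)=\tfrac12\mathbb E(f_w-f_{w^*})^2 .$$
For example, $w_l^*=\sqrt\gamma\,w_0^*+\sqrt{1-\gamma}\,\widetilde w_l^*$ with orthonormal stem and branches gives $G_{ij}=\gamma$ for $i\ne j$.

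For $\alpha\in\mathbb N^L$, let $c_\alpha\ge0$ be the mean square of the component of $g$ that has Hermite degree $\alpha_l$ in $u_l$ for each $l$. Put $\Psi(m)=\sum_\alpha c_\alpha\prod_lm_l^{\alpha_l}$.

**Fact 1** (Gaussian noise stability; see O'Donnell, 2014, Chapter 11). *We have $\mathbb E[g(u)g(z)]=\Psi(m)$ and $\mathbb E\langle\nabla_lg(u),\nabla_lg(z)\rangle=\partial_l\Psi(m)$. Hence $\mathcal R=\Psi(\mathbf 1)-\Psi(m)$ and $|\partial_l\Psi|\le B^2$.*

**The Algorithm.** We run the method of Yang et al. with the square loss and normalized weights.

> **Algorithm 1** (steps $T$, untying point $\tau$, step size $\eta$)
>
> 1. Set all $w_l$ to one uniformly random unit vector.
> 2. For $t=0,\dots,T-1$:
>    - Draw a fresh example and compute $v_l=(y-f_w)(I-w_lw_l^\top)X_l^\top\nabla_lg(u)$.
>    - If $t<\tau$, replace every $v_l$ by $\frac1L\sum_jv_j$.
>    - Set $w_l\leftarrow(w_l+\eta v_l)/\|w_l+\eta v_l\|$.

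**Other Schedules.** We compare it with a much larger family. An *SGD schedule* starts each $w_j$ uniformly on the sphere, with any coupling between the layers. On each fresh example it replaces $w_j$ by the normalization of an almost surely nonzero vector
$$\lambda_jw_j+\sum_{l:\,w_l=w_j}X_l^\top s_{jl}. \tag{1}$$
Here $\lambda_j\in\mathbb R$ and $s_{jl}\in\mathbb R^n$ are arbitrary measurable functions of the past and of the current $(a,y,u)$. This allows any loss, any step sizes, any weight-sharing units, and adaptive untying times. The schedule has *no sharing* if $s_{jl}=0$ for $l\ne j$.

## 3 Theoretic Results

We begin with an example in which the gain is exponential in the depth. We then find the gain for every stack of fixed depth, and finally return to the example with its easy part removed.

### 3.1 An Illustrative Example

Consider pointer chasing on a *ladder* of length $a\le L$, with nodes $(l,\pm)$ for $0\le l\le a$. Each node of level $l-1$ has two edges to level $l$. The edge that keeps its side carries a token $x_l\sim\mathcal N(0,I_d)$, and the edge that switches sides carries $-x_l$. The last two nodes have only self-loops.

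Let $A(w)$ be the attention matrix whose rows are the softmax of $2L\langle w,\text{token}\rangle$ over outgoing edges. Every layer applies this module to the same graph. If $h_0$ indicates $(0,+)$ and the readout $c$ is $\pm\frac12$ according to the side, then
$$f_w=h_0^\top A(w_1)\cdots A(w_L)\,c=\frac12\prod_{l\le a}\tanh\big(2L\langle w_l,x_l\rangle\big).$$
This is our model with $n=1$ and $B=L$.

Call an optimizer *layerwise* if the unit vector $w_l(t)$ is a measurable function of $t$, of $w_l(0)$, and of the time-stamped values $(x_l,y,u_1,\dots,u_a)$ from past examples with $a\ge l$. Examples are fresh, and memory and computation are unlimited. These values determine the gradients of any loss with respect to layer $l$. The class thus contains momentum, AdamW and LAMB on weight-normalized layers, with any batch size and any learning-rate schedule.

**Theorem 1** (Exponential separation from both extremes). *Let $L$ exceed an absolute constant, let $d\ge L^2$, and let $a$ be uniform on $\{1,L\}$. Let $w_1^*,\dots,w_L^*$ be a uniformly random rotation of unit vectors with all pairwise angles equal to $\theta\in[20/L,\pi/3]$.*

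1. *For each $\epsilon\in(0,1)$ there are $\eta$ and $T=O(dL^{15}\epsilon^{-4}e^{4L\theta})$ such that Algorithm 1 with $\tau=T/10$ ends with $\mathcal R\le\epsilon$, with probability at least $0.9$.*
2. *Every network with tied weights has $\mathcal R\ge1/16$.*
3. *Run any layerwise optimizer from any initialization independent of $w^*$, equal across layers or not. With probability at least $0.9$, it has $\mathcal R\ge1/16$ at all times $t\le\big(d/(4L\log d)\big)^{L-2}$.*

For $\theta=O(\log d/L)$, this is polynomial time against $d^{\Omega(L)}$. Short ladders train only the first layer. Sharing passes that signal to the other layers, and after untying they are close enough to learn their own weights from the long ladders. Part 3 allows the initialization of Algorithm 1, so the gain comes from the shared updates.

### 3.2 Further Implication for General Stacks

Fix $L\ge2$, $n$, the law of $a$, and $g$, and assume that $g$ depends on every layer. For $H\subseteq[L]$ write $|\alpha_H|=\sum_{l\in H}\alpha_l$. Once the layers in $S\subsetneq[L]$ are learned, the cheapest way to continue has order
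$$k(S)=\min\{|\alpha_{S^c}|:\ c_\alpha>0,\ |\alpha_{S^c}|>0\}.$$
The *information exponent* is $k_0=k(\emptyset)$ (Ben Arous et al., 2021), and the *leap exponent* is $k_1=\max_Sk(S)$ (Abbe et al., 2023). Put
$$T_{\rm plain}=d^{\max(1,k_1-1)},\qquad T_{\rm share}=d^{\max(1,k_0-1)}+d\gamma^{-2(k_1-2)_+}.$$

**Theorem 2** (The value of sharing). *Fix $\Lambda\ge1$ and let $d\to\infty$. Suppose that $\gamma\le G_{ij}\le\Lambda\gamma$ for all $i\ne j$, where $\gamma\in[d^{-1/2},1]$ may depend on $d$. There are constants $p_*,\epsilon_0,C>0$, independent of $d$ and $\gamma$, with the following properties.*

1. *For each fixed $\epsilon>0$, Algorithm 1 with $\tau=T/10$, a suitable $\eta$, and $T=O(T_{\rm share}\log^2d)$ ends with $\mathcal R\le\epsilon$, with probability at least $p_*$. With $\tau=0$, the same holds for $T=O(T_{\rm plain}\log^2d)$.*
2. *With probability $1-o(1)$, any given SGD schedule has $\mathcal R\ge\epsilon_0$ at all times $t\le T_{\rm share}/\log^Cd$. If it has no sharing, this holds for all $t\le T_{\rm plain}/\log^Cd$.*
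3. *Every network with tied weights has $\mathcal R\ge\epsilon_0(1-\min_{i,j}G_{ij})$.*

The two terms of $T_{\rm share}$ belong to the two phases. The tied phase uses the easiest signal in the stack to lift every overlap $m_l$ from order $d^{-1/2}$ to order $\gamma$. The untied phase crosses the hardest stage from there. Part 2 says that no schedule can extract more from the similarity of the layers.

**Remark 1.** For the task of Theorem 1 at fixed depth $L\ge3$, we have $k_0=1$ and $k_1=L-1$. The cost falls from $d^{L-2}$ to $d\gamma^{-2(L-3)}$. At $\gamma=d^{-1/4}$ this is $d^{(L-1)/2}$, although the optimal layers are almost orthogonal. A tied model can be a poor approximation and still be a very useful starting point.

**Sharing Weights Helps Without Easy Examples**

If all ladders are long, then $k_0=k_1=L$, and Theorem 2 gives no gain in the power of $d$. There is still an exponential gain in the depth.

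Call a layerwise optimizer *equivariant* if applying one orthogonal map to $w_l(0)$ and to all tokens $x_l$, with $y$ and $u$ unchanged, applies that map to $w_l(t)$. SGD and momentum are equivariant for any loss and any step sizes.

**Theorem 3** (Separation with only long examples). *Fix $d\ge3$, let $L$ be even and sufficiently large, and let $a\equiv L$ and $\theta=20/L$. Suppose that all $w_l^*$ lie within distance $\theta$ of a unit vector $e$, and that $w_{2i-1}^*$ and $w_{2i}^*$ make an angle of at least $\theta$ for each $i$.*

1. *Algorithm 1 with $\tau=T/10$, a suitable $\eta$, and $T=L^{O(d)}$ ends with $\mathcal R\le1/L$, with probability at least $0.9$.*
2. *Every network with tied weights has $\mathcal R\ge1/8$.*
3. *Any equivariant layerwise optimizer with the initialization of Algorithm 1 has $\mathcal R\ge1/8$ for $e^{\Omega(L)}$ steps, with probability at least $0.9$.*

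Here no layer has a usable signal at the start, and SGD noise performs a blind search. With sharing, one vector has to find the stem. Without it, the layers wander separately and have to be near their targets at the same time.

## 4 Related Work

The closest earlier result is by Shalev-Shwartz et al. (2017). They add a one-block term to a parity of $L$ blocks, with exactly tied optimal weights. They show that tied population gradient descent succeeds, while the untied version, with independent initialization and steps at most one, needs order $d^{L/4}$ iterations. The target in Theorem 1, and the idea that sharing passes an easy signal to the other blocks, come from their work. Theorem 1 adds distinct optimal layers, sampled gradients, a common initialization and arbitrary layerwise optimizers. We know of no earlier counterpart to the law for $T_{\rm share}$, its optimality over schedules, or Theorem 3.

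Other separations also concern tied targets. Lahoti et al. (2024), Arnaboldi et al. (2025) and Waber et al. (2026) obtain gains that are polynomial in the number of tied copies. Volkoff and Coles (2021) show that correlating the parameters of a quantum circuit can prevent exponentially small gradients, which is close in spirit to Theorem 3.

Our upper bounds use the drift and martingale decomposition of Ben Arous et al. (2021) and the stagewise picture of Abbe et al. (2023), which predicts the rate $T_{\rm plain}$. Barzilai and Shamir (2026) prove SGD lower bounds without statistical queries. They allow wider and unnormalized layers, under conditions on the step size and the gradient noise. Our comparison with random labels follows an idea of Abbe and Sandon (2020), applied here to what one group of layers observes, so that no gradient noise has to be added. The use of rotation invariance goes back to Ng (2004).

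## 5 Conclusion

We found when, and by how much, sharing and then unsharing speeds up SGD on nonlinear stacks, and showed that the gain can be exponential in the depth. The model is idealized: the module is known, each layer trains one normalized direction, different layers read independent tokens, and each example is used once. The lower bounds apply to the stated classes of optimizers and do not apply to all algorithms. Correlated layer inputs, as in the residual stream of BERT, remain open.

## References

- Abbe, Boix-Adserà, Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT.
- Abbe, Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
- Arnaboldi, Loureiro, Stephan, Krzakala, Zdeborová (2025). Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651.
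- Barzilai, Shamir (2026). Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
- Ben Arous, Gheissari, Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR.
- Devlin, Chang, Lee, Toutanova (2019). BERT: Pre-training of deep bidirectional transformers for language understanding. NAACL.
- Lahoti, Karp, Winston, Singh, Li (2024). Role of locality and weight sharing in image-based tasks. arXiv:2403.15707.
- Lan et al. (2020). ALBERT: A lite BERT for self-supervised learning of language representations. ICLR.
- Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML.
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Shalev-Shwartz, Shamir, Shammah (2017). Weight sharing is crucial to succesful optimization. arXiv:1706.00687.
- Volkoff, Coles (2021). Large gradients via correlation in random parameterized quantum circuits. Quantum Science and Technology.
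- Waber, Piccolo, Dandi, Krzakala (2026). Symmetry-aware feature learning: a polynomial separation for multi-index models. arXiv:2610.08420.
- Yang, Hou, Song, Liu, Zhou (2021). Speeding up deep model training by sharing weights and then unsharing. arXiv:2110.03848.

## A Proofs of Section 3

Constants $c,C>0$ may change from line to line. We call $\eta t$ the *flow time* of step $t$, write $\mathcal T=\eta T$, and take $T$ divisible by 10.

### A.1 Technical Lemmas for the Upper Bounds

Before averaging, Gaussian integration by parts and Fact 1 give $\mathbb Ev_l=\partial_l\Psi(m)(w_l^*-m_lw_l)$. Moreover $|y-f_w|\le3/2$, and $X_l(I-w_lw_l^\top)$ is independent of $(a,u)$. Hence
$$\mathbb E\|v_l\|^2\le\tfrac94B^2d,\qquad \mathbb E\langle v_l,w_i^*\rangle^2\le\tfrac94B^2. \tag{2}$$
By convexity, (2) also holds after averaging.

Let $F_i$ be the conditional mean of $\langle v_i,w_i^*\rangle$ for the direction actually applied. Then $|F_i|\le B^2$, and
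$$F_i=\frac1L\sum_l\partial_l\Psi\,(G_{il}-m_im_l)\quad\text{(tied)},\qquad F_i=(1-m_i^2)\,\partial_i\Psi\quad\text{(untied)}. \tag{3}$$
If all $m_l\ge0$, then all $\partial_l\Psi\ge0$. If also all $G_{ij}\ge\gamma>0$, the tied drift satisfies
$$F_i\ge(\gamma-m_i)D,\qquad F_i\ge\tfrac1L\partial_i\Psi-m_iD,\qquad\text{where } D=\tfrac1L\textstyle\sum_l\partial_l\Psi. \tag{4}$$

Fix a scale $\sigma>0$. Say that a sequence $x$ is *$\delta$-driven by $F$* on a time interval if $\eta|F|\le\delta\sigma$ there and, for all $s<t$ in the interval,
$$x(t)\ge x(s)+\eta\sum_{r=s}^{t-1}F(r)-\delta\sigma-\delta\max_{s<r\le t}x(r)_+. \tag{5}$$

**Lemma 1.** *Let $\sigma\le d^{-1/2}$, $\delta\le1\le\mathcal T$, and $T\ge1100LB^2\mathcal T^2/(\delta\sigma)^2$. Then $\eta B^2\le\delta\sigma$. From any initialization, with probability at least $0.99$, every $\pm m_i$ is $\delta$-driven by $\pm F_i$ on $[0,T]$.*

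*Proof.* The first claim follows from $\eta=\mathcal T/T$. With $R_t=(1+\eta^2\|v_i\|^2)^{1/2}$, the update reads
$$m_i(t+1)=m_i(t)+\eta F_i(t)+\eta\xi_t-(R_t-1)\,m_i(t+1), \tag{6}$$
where $\xi_t$ is a martingale difference.

By (2) and Doob's inequality, some partial sum of $\eta\xi_t$ exceeds $\delta\sigma/2$ in absolute value with probability at most $9B^2\mathcal T^2/(T\delta^2\sigma^2)$. By (2) and Markov's inequality, $\sum_t(R_t-1)>\delta$ has probability at most $2B^2d\mathcal T^2/(T\delta)$. Take a union bound over $i$ and sum (6). ∎

**Lemma 2.** *Let $x$ be $\delta$-driven by $F$ on $[s,t]$, and let $b\ge\sigma$ and $\phi\ge0$. If $F(r)\ge\phi$ at every $r\in[s,t)$ with $x(r)<b$, then*
$$x(t)\ge\min\{b,\ x(s)+\phi\eta(t-s)\}-3\delta b.$$

*Proof.* If $x<b$ throughout, apply (5) from $s$. Otherwise apply it from the last time at which $x\ge b$. The drift term at that time costs at most $\delta\sigma$, and the later ones are nonnegative. ∎

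**Lemma 3.** *On some interval, let the sequences $x_i$, $i\in J$, be $\frac16$-driven by $F_i$ and bounded below by $\mu\in[\sigma,1/8]$. Suppose that $F_i\ge c\,(\min_{j\in J}x_j)^{k-1}$ whenever $x_i<1/2$. Then after flow time $(4/c)\mu^{-(k-2)_+}\log_2(1/\mu)$, all $x_i$ are at least $1/8$ for the rest of the interval.*

*Proof.* Suppose that all $x_j\ge b$ from some time on, with $\mu\le b\le1/8$. Lemma 2, with level $4b$ and $\phi=cb^{k-1}$, shows that all $x_j\ge2b$ after a further flow time $4b^{2-k}/c$. Start at $b=\mu$ and keep doubling. ∎

### A.2 Proof of Theorem 2, Part 1

Put $\mu_0=d^{-1/2}$, $\sigma=\mu_0/200$ and $\delta=\min\{1/100,\ \epsilon/(4LB^2)\}$.

Write $w(0)=\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian. Since all $G_{ij}\ge0$, Slepian's inequality gives $\langle\zeta,w_i^*\rangle\ge2$ for all $i$ with probability at least $\Pr(\mathcal N(0,1)\ge2)^L$. Also $\|\zeta\|\le2\sqrt d$ with probability $1-o(1)$. So, with probability at least some $p_*=p_*(L)>0$, all $m_i(0)\ge\mu_0$ and the conclusion of Lemma 1 holds. We work on this event.

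*Step 1: the overlaps stay positive.* If $m\ge0$ and $m_i<\gamma$, then $F_i\ge0$ in both phases, by (3) and (4). Induction on $t$ and Lemma 2, with $b=\mu_0$ and $\phi=0$, give $m_i(t)\ge\mu_0/2$ for all $t\le T$.

*Step 2: the tied phase collects signal.* Let $\Sigma(t)=\eta\sum_{r<t}D(r)$. Let $t_*$ be the first time with $\Sigma\ge1/20$, capped at $\tau$. Since $\eta D\le\delta\sigma$, for $s<t\le t_*$ we have
$$\eta\sum_{r=s}^{t-1}m_i(r)D(r)\le\delta\sigma+\big(\tfrac1{20}+\delta\big)\max_{s<r\le t}m_i(r).$$
The second inequality in (4) then shows that $m_i$ is $\frac16$-driven by $\partial_i\Psi/L$ on $[0,t_*]$.

Choose $\alpha$ of total degree $k_0$ with $c_\alpha>0$, and let $J$ be its support. For $i\in J$ we have $\partial_i\Psi\ge c_\alpha(\min_Jm_j)^{k_0-1}$. By Lemma 3, after flow time $C\mu_0^{-(k_0-2)_+}\log d$ and until $t_*$, the overlaps in $J$ are at least $1/8$, so $D\ge c$. Therefore $\Sigma(t_*)\ge1/20$ whenever $\eta\tau\ge C'\mu_0^{-(k_0-2)_+}\log d$.

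*Step 3: every layer receives the signal.* Suppose that $m_i<\gamma/100$ throughout $[0,t_*]$. The first inequality in (4), together with (5), gives
$$m_i(t_*)\ge0.99\gamma/20-\delta\sigma-\delta\gamma/100>\gamma/100,$$
a contradiction. So every $m_i$ reaches $\gamma/100$ by time $\tau$. By Lemma 2 with $\phi=0$, it then stays at least $\gamma/200\ge\sigma$ until time $T$.

*Step 4: the untied phase.* Suppose that $m_l\ge1/8$ for all $l\in S\subsetneq[L]$ from some time on, starting with $S=\emptyset$ at time $\tau$. Choose $\alpha$ attaining $k(S)\le k_1$, and let $J=\operatorname{supp}\alpha\setminus S$. For $i\in J$ with $m_i<1/2$,
$$F_i\ge\tfrac34c_\alpha8^{-|\alpha_S|}\big(\min_Jm_j\big)^{k_1-1}.$$
By Lemma 3, we can add $J$ to $S$ after flow time $C\gamma^{-(k_1-2)_+}\log d$.

After at most $L$ rounds all $m_l\ge1/8$, and so all $\partial_i\Psi\ge c$. Lemma 2, with $b=1-\delta$ and $\phi=c\delta$, gives $m_i\ge1-4\delta$ after a further constant flow time. Then $\mathcal R\le4LB^2\delta\le\epsilon$.

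Thus $\mathcal T=C\big(\mu_0^{-(k_0-2)_+}+\gamma^{-(k_1-2)_+}\big)\log d$ suffices, and Lemma 1 applies with $T=O(d\mathcal T^2)=O(T_{\rm share}\log^2d)$. For $\tau=0$, omit Steps 2 and 3 and run Step 4 from the level $\mu_0/2$. ∎

### A.3 Proof of Theorem 2, Parts 2 and 3

Under sharing, the easy layers move all the weights. We therefore project out their optimal directions and show that the remaining direction learns almost nothing.

**Lemma 4.** *Let $S\subsetneq[L]$, $H=S^c$ and $1\le k\le k(S)$. Let $\mathcal V=\operatorname{span}\{w_l^*:l\in S\}$. For a schedule with no sharing, we may instead take $\mathcal V=\{0\}$. Suppose that $d^{-1/2}\log d\le\mu\le1/8$ and $\|P_{\mathcal V}w_l^*\|\le\mu$ for all $l\in H$. Then, with probability $1-o(1)$,*
$$|m_l(t)|\le4\mu\qquad\text{for all } l\in H\text{ and } t\le cd\mu^{4-2k}.$$

*Proof.* Let $\widehat w_l$ be the normalized projection of $w_l$ on $\mathcal V^\perp$. This projection is almost surely nonzero at time 0, and the update below preserves that. Let $q_l=\langle w_l^*,\widehat w_l\rangle$, and let $Q_l$ project on $(\mathcal V+\mathbb Rw_l)^\perp$. Put
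$$\rho_l^2=\|(I-Q_l)w_l^*\|^2=\|P_{\mathcal V}w_l^*\|^2+q_l^2.$$
Stop the process when $|q_l|>3\mu$ for some $l\in H$. Before that time, $|m_l|\le\rho_l\le4\mu$ on $H$. Fix $j\in H$ and consider one step before stopping.

*Conditioning.* Let $\mathcal G$ be generated by the past, $a$, $y$, and all $X_l(I-Q_l)$. It determines $u$, and hence the coefficients in (1). Let $\mathbb E_0$ integrate the remaining parts $\widetilde X_l=X_lQ_l$ against their independent Gaussian laws. Given $\mathcal G$, their true law has density
$$\frac{1+yg(z)}{1+y\,\mathbb E_0g(z)}\le3$$
with respect to this Gaussian law.

Sums over $l$ involving $s_{jl}$ range over the layers with $w_l=w_j$, and these have $Q_l=Q_j$. Let $\|s\|^2=\sum_l\|s_{jl}\|^2$. If $s=0$, then $|q_j|$ does not change, and we set $\bar Z=0$ below. Otherwise put
$$\zeta=\frac1{\|s\|}\sum_l\widetilde X_l^\top s_{jl},\qquad Z=\langle w_j^*,\zeta\rangle,\qquad \bar Z=\mathbb E[Z\mid\mathcal G].$$
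Under $\mathbb E_0$, the vector $\zeta$ is standard Gaussian on the range of $Q_j$, which has dimension at least $d-L$. The projection of (1) on $\mathcal V^\perp$ is $\lambda'\widehat w_j+\|s\|\zeta$ for a $\mathcal G$-measurable $\lambda'$.

We have $\|\zeta\|^2\ge d/2$ except with conditional probability $3e^{-d/40}$. In that case
$$|q_j^+|=\frac{\big|\lambda'q_j+\|s\|Z\big|}{\sqrt{\lambda'^2+\|s\|^2\|\zeta\|^2}}\le\Big|q_j\cos\vartheta+\sqrt{2/d}\;Z\sin\vartheta\Big|, \tag{7}$$
where $(\cos\vartheta,\sin\vartheta)$ is the unit vector along $(\lambda',\|s\|\sqrt{d/2})$.

*The signal.* Gaussian integration by parts gives
$$\mathbb E_0[Zg(z)]=\frac1{\|s\|}\sum_l\langle w_j^*,Q_lw_l^*\rangle\,\big\langle s_{jl},\mathbb E_0\nabla_lg(z)\big\rangle.$$
The terms with $l\in S$ vanish, because $Q_lw_l^*=0$ or, without sharing, because $s_{jl}=0$. Hence $\bar Z^2\le4\sum_{l\in H}\|\mathbb E_0\nabla_lg(z)\|^2$.

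Two copies of $z_l$ with the same $X_l(I-Q_l)$ and independent $\widetilde X_l$ have correlation $\rho_l^2$. For $l\in H$, every monomial of $\partial_l\Psi$ has degree at least $k-1$ in the variables of $H$. So Fact 1 gives
$$\mathbb E[\bar Z^2\mid\text{past}]\le4\sum_{l\in H}\partial_l\Psi(\rho_1^2,\dots,\rho_L^2)\le4LB^2(4\mu)^{2k-2}. \tag{8}$$

*The potential.* The density bound gives $|\bar Z|\le3$ and makes $Z-\bar Z$ conditionally sub-Gaussian. Thus, for an absolute constant $C_1$,
$$\mathbb E[e^{hZ}\mid\mathcal G]\le e^{\bar Z^2+C_1h^2}\qquad\text{for all real }h.$$
Let $c_1=\min\{1/40,\ 1/(10C_1)\}$, $\kappa=c_1d\mu$ and $V=\cosh(\kappa q_j)$. Note that $\kappa\mu\ge c_1\log^2d\ge1$. By (7),
$$\mathbb E[V^+\mid\mathcal G]\le\cosh(\kappa q_j\cos\vartheta)\,e^{\bar Z^2+0.2\kappa\mu\sin^2\vartheta}+3.$$

Put $x=\kappa\max\{|q_j|,\mu\}\ge1$. The function $\log\cosh$ is convex and vanishes at 0, and $\log\cosh x\ge0.4x$. Therefore
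$$\log\cosh(x\cos\vartheta)\le|\cos\vartheta|\log\cosh x\le\log\cosh x-0.2x\sin^2\vartheta.$$
So normalization absorbs the noise, whatever the step size:
$$\mathbb E[V^+\mid\mathcal G]\le e^{\bar Z^2}(V+e^{\kappa\mu})+3.$$

By (8) and $|\bar Z|\le3$, we have $\mathbb E[e^{\bar Z^2}\mid\text{past}]\le1+\Delta$ with $\Delta=C\mu^{2k-2}$. Initially $\mathbb EV\le e^{\kappa^2/(2(d-L))}\le e^{\kappa\mu}$. The stopped process therefore satisfies
$$\mathbb EV_T\le4(T+1)e^{\kappa\mu+T\Delta}.$$
Take $T=\lfloor\kappa\mu/\Delta\rfloor=\lfloor cd\mu^{4-2k}\rfloor$. By Markov's inequality and a union bound over $j$, the process stops by time $T$ with probability at most $8L(T+1)e^{-\kappa\mu}=o(1)$. ∎

Every layer occurs in some $\alpha$ with $c_\alpha>0$, and each term of $\mathcal R=\sum_\alpha c_\alpha(1-m^\alpha)$ is nonnegative. Hence
$$\mathcal R\ge c\max_l(1-|m_l|). \tag{9}$$
In particular, $\mathcal R\ge c/2$ throughout the horizon of Lemma 4. We apply the lemma in four ways.

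- With $S=\emptyset$, $k=1$ and $\mu=1/8$, the horizon is $cd$.
- With $S=\emptyset$, $k=k_0$ and $\mu=d^{-1/2}\log d$, it is $cd^{k_0-1}(\log d)^{4-2k_0}$.
- Without sharing, take $S$ attaining $k_1$, with $k=k_1$, $\mathcal V=\{0\}$ and the same $\mu$. The horizon is $cd^{k_1-1}(\log d)^{4-2k_1}$.
- With sharing, take this $S$ and $k$, and $\mu=\gamma\log d$. If $\mu>1/8$, the first bound already gives $d\gamma^{-2(k_1-2)_+}/\log^Cd$. Otherwise $\gamma=o(1)$, so the Gram matrix of $\{w_l^*:l\in S\}$ is at least $I/2$. Then $\|P_{\mathcal V}w_l^*\|^2\le2L\Lambda^2\gamma^2\le\mu^2$ on $H$, and the horizon is $cd(\gamma\log d)^{4-2k_1}$.

Together these prove Part 2.

For tied weights, $m_i^2+m_j^2\le1+G_{ij}$. So one of the two layers has $1-|m_l|\ge(1-G_{ij})/4$, and (9) gives Part 3. ∎

### A.4 Technical Lemmas for the Ladder

Let $K(m)=\mathbb E[\tanh(2Lu)\tanh(2Lz)]$ for standard Gaussians $u,z$ with correlation $m$. Then
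$$\Psi=\tfrac18\Big(K(m_1)+\prod_lK(m_l)\Big)\ \text{ in Theorem 1},\qquad \Psi=\tfrac14\prod_lK(m_l)\ \text{ in Theorem 3}.$$

The function $K$ is an odd power series whose coefficients are nonnegative and sum to at most 1. Hence $|K(m)|\le|m|$, and $K'\le1$ on $[-\frac14,\frac14]$. For large $L$,
$$\tfrac12\le K'(m)\le2L,\qquad \big|K(m)-\tfrac2\pi\arcsin m\big|\le\frac{0.6}L,\qquad K(1)^L\ge0.54. \tag{10}$$
For the first claim, $K'(0)=(\mathbb E\,u\tanh 2Lu)^2\to2/\pi$ and $K'(1)=4L^2\,\mathbb E\operatorname{sech}^4(2Lu)\le2L$. For the second, compare with the sign function, using $\mathbb E|\tanh(2Lu)-\operatorname{sgn}u|\le\ln2/(\sqrt{2\pi}L)$. The third follows from the second.

By (10), the lower bounds on $\mathcal R$ in Theorems 1 and 3 hold whenever
$$\prod_l|K(m_l)|\le0.04. \tag{11}$$

**Lemma 5.** *In Theorems 1 and 3, every tied network satisfies (11). This proves Part 2 of both.*

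*Proof.* Let $\theta_l=\arccos|m_l|$. If $w_i^*$ and $w_j^*$ make an acute angle of at least $\theta$, the triangle inequality for angles between lines gives $\theta_i+\theta_j\ge\theta$. In both theorems it follows that $\sum_l\theta_l\ge L\theta/2\ge10$. By (10), $|K(m_l)|\le1-2\theta_l/\pi+0.6/L$. The product is therefore at most $e^{0.6-20/\pi}<0.04$. ∎

Now let $I$ be a set of layers, with $1\notin I$ if short ladders occur. The *record* of $I$ is $(x_I,u_{I^c},y)$ on a long example, and a blank on a short one. For a layerwise optimizer, $w_I(t)$ is a function of $w_I(0)$ and the past records.

In the *null experiment* for $I$, the records are i.i.d. and independent of $(w^*,w(0))$. Blanks have their true probability. On a long example, $(x_I,u_{I^c})$ is standard Gaussian and $y$ is an independent fair sign.

**Lemma 6.** *Let $\mathcal I$ be a family of such sets, and for $I\in\mathcal I$ let $\mathcal B_I$ be a condition on $(w_I,w^*)$. Suppose that:*

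- *in the null experiment for $I$, the condition $\mathcal B_I$ has probability at most $p_0$ at each time;*
- *when none of the conditions holds, $\prod_{j\notin I}m_j^2\le\Delta$ for every $I\in\mathcal I$.*

*Then, in actual training, some $\mathcal B_I$ occurs by time $T$ with probability at most $|\mathcal I|\big((T+1)p_0+\sqrt{T\Delta}\big)$.*

*Proof.* Fix $I$, and condition on $w^*$ and the whole past. The weights are unit vectors, so $(x_I,u_{I^c})$ is standard Gaussian. Only the law of the label differs from the null. The $\chi^2$-divergence of the next record from the null law is therefore at most
$$\mathbb E\big(\mathbb E[y\mid x_I,u_{I^c},a=L]\big)^2=\tfrac14K(1)^{|I|}\prod_{j\notin I}K(m_j^2)\le\prod_{j\notin I}m_j^2.$$

Let $t_0$ be the first time at which some condition holds. From $t_0$ on, replace the records of $I$ by fresh null records. Given the whole past, each modified record has relative entropy at most $\Delta$ from the null law. By convexity, this remains true given only $w^*$, $w(0)$ and the earlier modified records.

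By the chain rule and Pinsker's inequality, the joint law of $(w^*,w(0))$ and $T$ modified records is within total variation $\sqrt{T\Delta}$ of the null experiment. So the weights computed from these records meet $\mathcal B_I$ by time $T$ with probability at most $(T+1)p_0+\sqrt{T\Delta}$. They equal the actual weights up to and including time $t_0$. A union bound over $I$ finishes the proof. ∎

### A.5 Proof of Theorem 1

**Part 1.** Put $\gamma=\cos\theta\ge1/2$, $\sigma=d^{-1/2}$, $\delta=\epsilon/(4L^3)$ and $\mathcal T=200L^3e^{2L\theta}/\epsilon$. Lemma 1 applies with $T$ of the stated order. With probability at least $0.9$, its conclusion holds and $\|m(0)\|_\infty\le1/200$.

While $\|m\|_\infty\le1/4$, the product term contributes at most $L4^{-L}$ in absolute value to each $\partial_l\Psi$. By (3),
$$\frac1{40L}\le F_i\le\frac1{7L}.$$
Apply (5) to $\pm m_i$ and use induction on $t$. The overlaps remain in this region for flow time $L$, and at its end all $m_i\ge1/100$.

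While $m\ge0$, we have $D\ge1/(16L)$. By (4), Lemma 2 applies with $b=\gamma-L^{-2}$ and $\phi=1/(16L^3)$. By induction the overlaps stay positive, and after a further flow time $16L^3$ they are at least $\gamma-2L^{-2}$. Since $\eta\tau\ge20L^3$, this bound holds at time $\tau$.

After untying, Lemma 2 with $b=1$ and $\phi=0$ keeps all $m_l\ge\gamma-3L^{-2}$. By (10) and $20/L\le\theta\le\pi/3$,
$$K(m_l)\ge1-\frac{2\theta}\pi-\frac7L\ge e^{-2\theta},\qquad\text{so}\qquad\partial_i\Psi\ge\tfrac1{16}e^{-2L\theta}.$$
Lemma 2, with $b=1-\delta$ and $\phi=\delta e^{-2L\theta}/16$, now gives $m_i(T)\ge1-4\delta$. Hence $\mathcal R\le4L^3\delta=\epsilon$.

**Part 3.** Let $\mu^2=2L\log d/d$, which is at most $1/4$. Apply Lemma 6 to the singletons $\{l\}$ with $l\ge2$ and the conditions $|m_l|>\mu$. In the null experiment, $w_l(t)$ is independent of the uniform vector $w_l^*$. We may therefore take
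$$p_0=2e^{-d\mu^2/2}=2d^{-L},\qquad \Delta=\mu^{2(L-2)}.$$
For $T\le(2\mu^2)^{-(L-2)}$, the failure probability is at most $L(4d^{-2}+2^{1-L/2})<0.1$. Outside that event, $\prod_l|K(m_l)|\le2^{1-L}$ at all times up to $T$, which gives (11). ∎

### A.6 Proof of Theorem 3

**Part 1.** Constants may depend on $d$. Put $p=10d$ and $\eta=L^{-2p-50}$. In the tied phase, let $v$ be the averaged update, $q=\langle w,e\rangle$ and $r=\sqrt{1-q^2}$.

*Drift.* The drift of $q$ is
$$F=\frac1L\sum_l\partial_l\Psi\,\langle w_l^*,e-qw\rangle,\qquad\text{where }\langle w_l^*,e-qw\rangle\ge r(r-\theta). \tag{12}$$
If $|q|>\theta$, every $m_l$ has the sign of $q$. So does every $\partial_l\Psi$, because $L$ is even. Thus $qF\ge0$ when $|q|>\theta$ and $r\ge\theta$. If $|q|\le\theta$, then $|F|\le L(2\theta)^{L-1}$, which is smaller than every power of $1/L$.

*Noise.* Given $u$, the vector $v/(y-f_w)$ is Gaussian with covariance $L^{-2}\|\nabla g(u)\|^2(I-ww^\top)$. Put
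$$\nu=L^{-2}\,\mathbb E\|\nabla g\|^2=\frac{K'(1)K(1)^{L-1}}{4L}\ge\frac1{16L}.$$
Since $\frac12\le|y-f_w|\le\frac32$, we have $\mathbb E\langle v,e\rangle^2\ge\nu r^2/4$ and $\mathbb E\|v\|^2\le\frac94\nu d$. Also $\mathbb E\|v\|^3\le CL^3$.

*Finding the stem.* Let $\omega=1+\theta^2-q^2$ and $V(q)=\omega^{-p}$. Then
$$V'=2pq\,\omega^{-p-1},\qquad V''=2p\,\omega^{-p-1}+4p(p+1)q^2\omega^{-p-2}.$$
On the tangent space at $w$, the map $x\mapsto V\big(\langle w+x,e\rangle/\|w+x\|\big)$ has third derivatives bounded by $CL^{2p+6}$. Taylor's theorem gives
$$\mathbb E[V^+-V]\ge\eta V'F+\frac{\eta^2}2\Big(V''\,\mathbb E\langle v,e\rangle^2-qV'\,\mathbb E\|v\|^2\Big)-C\eta^3L^{2p+9}.$$
If $r\ge2\theta$, then $r^2/\omega\ge4/5$, and the bracket is at least
$$p\nu\,\omega^{-p-1}\Big(\tfrac12r^2+\tfrac45(p+1)q^2-\tfrac92dq^2\Big)\ge\frac{p\nu}4.$$
So $\mathbb E[V^+-V]\ge\nu\eta^2$ whenever $r\ge2\theta$.

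Since $0\le V\le\theta^{-2p}$, optional stopping shows that the tied chain reaches $r<2\theta$ in expected time at most $\theta^{-2p}/(\nu\eta^2)$. Let $\tau$ be 100 times this bound, rounded up, and let $T=10\tau=L^{O(d)}$. With probability at least $0.99$, the hit occurs by time $\tau$. We may assume that $q>0$ at the hit, because negating $e$ and all $w_l^*$ leaves the labels unchanged.

*Tracking on windows.* Put $\delta=L^{-10}$ and $\sigma=1/2$, and call any $\lfloor\eta^{-3/2}\rfloor$ consecutive steps a window. Equation (6) also holds for $q$ in the tied phase. Its martingale differences are sub-Gaussian with norm $O(L)$. By Azuma's inequality for such differences, a given sum of the terms $\eta\xi_t$ within a window exceeds $\delta\sigma$ in absolute value with probability at most $2e^{-cL^3}$. Also, a given update has norm above $L^2$ with probability at most $e^{-cL^2}$.

Take a union bound, and note that $\eta^{1/2}L^4\le\delta$. With probability $1-o(1)$, the sequences $\pm m_i$, and $\pm q$ while tied, are $\delta$-driven by their drifts on every window.

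*Staying at the stem.* By (10), all $\partial_l\Psi\ge c$ whenever all $m_l\ge\cos6\theta$. Let $b=\sqrt{1-4\theta^2}$. If $q\ge b-6\delta$, then $r\le3\theta$, and so all $m_l\ge\cos5\theta$. If in addition $q<b$, then (12) gives $F\ge c\theta^2$.

By Lemma 2 and induction, a window that starts with $q\ge b-3\delta$ keeps $q\ge b-6\delta$ and ends with $q\ge b-3\delta$. Apply this to consecutive windows after the hit. It follows that all $m_l(\tau)\ge\cos5\theta$.

*Untying.* We now have $F_i\ge c(1-m_i^2)$ as long as all $m_l\ge\cos6\theta$. Apply Lemma 2 with level $1-\delta$ and $\phi=c\delta$ on consecutive windows. By induction this condition persists, each full window ends with $m_i\ge1-4\delta$, and $m_i(T)\ge1-7\delta$. Thus $\mathcal R\le7L^3\delta\le1/L$.

**Part 3.** Let $\varrho=0.95$. Since $d\ge3$, we have $|\langle w(0),e\rangle|\le0.97$ with probability at least $0.97$, and then all $m_l(0)^2\le\varrho$. Condition on such a $w(0)$. Let $\mathcal I$ consist of the two halves of $[L]$.

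In the null experiment for $I$, apply an orthogonal map $U_l$ fixing $w(0)$ to all tokens of layer $l$, with the $U_l$, $l\in I$, independent and Haar distributed. The law of the records is unchanged. By equivariance and induction on $t$, the activations $u$ are unchanged and $w_l(t)$ becomes $U_lw_l(t)$. With $h=\langle w_l(t),w(0)\rangle$,
$$\mathbb E_{U_l}\langle U_lw_l(t),w_l^*\rangle^2=h^2m_l(0)^2+(1-h^2)\,\frac{1-m_l(0)^2}{d-1}\le\varrho.$$
Hence $\mathbb E\prod_{l\in I}m_l(t)^2\le\varrho^{L/2}$ in the null experiment.

Apply Lemma 6 with the conditions $\prod_{l\in I}m_l^2>\varrho^{L/4}$, and with $p_0=\Delta=\varrho^{L/4}$ and $T=\lfloor\varrho^{-L/8}\rfloor$. With probability $1-o(1)$, neither condition occurs by time $T$. Then $\prod_l|K(m_l)|\le\varrho^{L/4}$ throughout, which gives (11). ∎
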